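\documentclass[11pt]{article}

\usepackage{amsmath,amsfonts,amsthm,amssymb}
\newcommand{\C}{\mathbb C}
\newcommand{\D}{\mathbb D}
\newcommand{\Z}{\mathbb Z}
\renewcommand{\Re}{\mathop{\rm Re}\nolimits}
\renewcommand{\Im}{\mathop{\rm Im}\nolimits}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}
\title{Spectral sets: lower and upper bounds for\\ double layer kernels of mass less than two}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the sharpness of the main theorem of Crouzeix and Greenbaum, {\em Update to: Spectral sets: numerical range and beyond}, arXiv:2609.22460. It gives the spectral constant $\max(\rho,1+\sqrt{\rho/2})$ for a region whose double layer kernel is positive, with mass $\rho$, after a scalar shift. For disks the best constant is $\max(1,\rho)$. We show that this smaller value fails for general regions whenever $0<\rho<\sqrt2$. In fact we find the best constant for $2\times2$ matrices; it is expressed by an elliptic function and equals $\rho$ exactly when $\rho\geq\sqrt2$. For arbitrary operators, we lower the bound $1+\sqrt{\rho/2}$ for every $\rho\in(0,2)$, and we show that the best constant is $\rho$ for $\rho\geq1.98$. As $\rho\to0$, we determine the excess of the best constant over $1$ up to a logarithmic factor.
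\end{abstract}

\paragraph{Mathematical subject classifications\,:} 47A25 ; 47A30 ; 47A20

\noindent{\bf Keywords\,:} spectral set, double layer potential, numerical range

\section{Introduction}
Let $A$ be a bounded operator on a complex Hilbert space $H$. A compact set $X\supset{\rm Sp}(A)$ is called a $K$-spectral set for $A$ when
\[
\|f(A)\|\leq K\sup_{z\in X}|f(z)|
\]
for every rational function $f$ without poles in $X$. By the theorem of Jin \cite{jin} and of Lorist and Schwenninger \cite{LS}, the closure of the numerical range $W(A)$ has this property with $K=2$, and this value cannot be lowered. Crouzeix and Greenbaum \cite{CG26} have extended the estimate to other regions. Here we ask how far their constant can be improved.

As in \cite{CG26}, $\Omega$ denotes a bounded open set containing ${\rm Sp}(A)$. Its boundary consists of finitely many rectifiable closed curves, positively oriented and parametrized by arc length, $\sigma=\sigma(s)$. The double layer kernel is the self-adjoint operator
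\[
\mu(\sigma,A)=\frac1{2\pi i}\big(\sigma'(\sigma I-A)^{-1}-\overline{\sigma'}(\bar\sigma I-A^*)^{-1}\big),
\]
and its integral over $\partial\Omega$ is $2I$. We will say that the pair $(A,\Omega)$ {\em admits the mass} $\rho>0$ if there is a bounded measurable real function $\lambda$ for which
\begin{equation}\label{mass}
N(s):=\mu(\sigma(s),A)-\lambda(s)I\succeq0\ \text{ a.e.}\qquad\text{and}\qquad\int_{\partial\Omega}N(s)\,ds=\rho I .
\end{equation}
Such shifts of the kernel go back to \cite{CGL,CG19}. Let $K(\rho)$ be the least constant such that $\overline\Omega$ is a $K(\rho)$-spectral set for $A$ for all pairs admitting the mass $\rho$. Let $K_2(\rho)$ be the same constant when $A$ is restricted to $2\times2$ matrices. Then
\begin{equation}\label{known}
\max(1,\rho)\leq K_2(\rho)\leq K(\rho)\leq\max\big(\rho,1+\sqrt{\rho/2}\big).
\end{equation}
The last inequality is \cite[Theorem 1]{CG26}. For the first, take for $\Omega$ the unit disk $\D$, $A=\left(\begin{smallmatrix}0&\rho\\0&0\end{smallmatrix}\right)$ and $\lambda=(2-\rho)/2\pi$. So only $\rho<2$ is in question. This case occurs, for instance, whenever $\Omega$ is convex and contains $\overline{W(A)}$.

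There are reasons to expect that $K(\rho)=\max(1,\rho)$. This is the constant of Okubo and Ando \cite{OA} for operators with a unitary $\rho$-dilation. It remains valid for every $\lambda$ when $\Omega$ is a disk, by \cite[Theorem 4.1]{COR}; see also \cite{CGL,HM}. More recently, Putinar and Tsikalas \cite[Theorem D]{PT} have treated analytic Jordan domains when $\rho\geq\sqrt2$ and $\lambda\,ds$ is a multiple of the equilibrium measure. Their bound, which also holds for matrix-valued functions, is $\max\big(\rho,\sqrt{2+2V(\Omega)^2}\big)$, where $V(\Omega)$ is the norm of a matrix of Grunsky coefficients. Our first result shows that the expectation is nevertheless false.

\begin{theorem}\label{th1}
For $0<\rho\leq2$,
\begin{equation}\label{K2}
K_2(\rho)=\rho\,\sup_{0<q<1}\ \prod_{n=1}^\infty\frac{1+(\rho^2-2)q^{2n}+q^{4n}}{1+(\rho^2-2)q^{2n-1}+q^{4n-2}},
\end{equation}
and this value is approached with Jordan domains having an analytic boundary. In particular,
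\[
K_2(\rho)=\rho\quad\text{if }\rho\geq\sqrt2,\qquad K_2(\rho)>\max(1,\rho)\quad\text{if }0<\rho<\sqrt2,
\]
and $K_2(\rho)\geq1+\big(\frac\pi4-o(1)\big)\rho/\log(1/\rho)$ as $\rho\to0$.
\end{theorem}

For upper bounds in all dimensions we use the abstract setting of \cite{LS}. We will say that a bounded operator $T$ on $H$ has the property $(P_\rho)$ if there are an isometry $V$ from $H$ into a Hilbert space and a unitary operator $U$ on that space such that the operators
\begin{equation}\label{En}
E_n:=\rho\,V^*U^{*n}V-T^{*n},\qquad n\geq1,
\end{equation}
are uniformly bounded and commute with $T$. By the dilation theorem of Sz.-Nagy, allowing $U$ to be a contraction gives the same property. Let $L(\rho)$ be the supremum of $\|T\|$ over all such $T$.

The proof in \cite{CG26} rests on the inequality
\[
K(\rho)\leq L(\rho).
\]
To see it, assume \eqref{mass} and let $T=f(A)$ with $|f|\leq1$ in $\Omega$. Define $V:H\to L^2(\partial\Omega;H)$ by $Vx=\rho^{-1/2}N^{1/2}x$, and take for the contraction the multiplication by $f$. Then
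\[
E_n=\frac1{2\pi i}\int_{\partial\Omega}\overline{f(\sigma)}^{\,n}(\sigma I-A)^{-1}d\sigma-\int_{\partial\Omega}\overline{f(\sigma)}^{\,n}\lambda\,ds\;I,
\]
so $T$ has the property $(P_\rho)$. The estimate $L(\rho)\leq\max(\rho,1+\sqrt{\rho/2})$ is \cite[Remark 2(ii)]{LS}. The next theorem shows that its second branch is optimal for no $\rho<2$, and that the first branch continues to the left of $2$.

\begin{theorem}\label{th2}
{\rm(a)} If $\rho\geq1.98$, then $K(\rho)=L(\rho)=\rho$.

{\rm(b)} If $0<\rho<2$ and $c(\rho)$ is the root larger than $1$ of $(c-1)^2(c+\rho)=\rho^2$, then
\[
K(\rho)\leq L(\rho)\leq c(\rho)<1+\min\big(\rho,\sqrt{\rho/2}\big).
\]
\end{theorem}

Our last result limits what any argument based only on $(P_\rho)$ can give.

\begin{theorem}\label{th3}
If $0<\rho<1+1/\sqrt2$, then $L(\rho)>\max(\rho,1+\rho/5)$.
\end{theorem}

Thus $L(\rho)-1$ has exact order $\rho$ as $\rho\to0$, and the order of $K(\rho)-1$ lies between $\rho/\log(1/\rho)$ and $\rho$. We do not obtain the exact value of $K(\rho)$ for $\rho<1.98$.

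\section{Proof of Theorem \ref{th1}}
For $\gamma>1$ we consider the ellipse
\[
\mathcal E=\{\tfrac12(\gamma h+\gamma^{-1}\bar h):|h|<1\},
\]
which has foci $\pm1$ and semi-axes $(\gamma\pm\gamma^{-1})/2$. Let $\varphi$ be the conformal map of $\mathcal E$ onto $\D$ with $\varphi(0)=0$ and $\varphi'(0)>0$, and let $\psi=\varphi^{-1}$. Both maps are odd, and they are real and increasing on the real axis. The map $\psi$ extends conformally to a neighborhood of $\overline\D$.

Schwarz's formula gives $\varphi(\zeta)=\sqrt k\,{\rm sn}\big(\frac{2\mathbf K}\pi\arcsin\zeta\big)$, where the modulus $k$ and the quarter period $\mathbf K$ correspond to the nome $q=\gamma^{-4}$; see \cite[Chapter VI]{Ne}. With Jacobi's product for sn \cite[\S22.5]{WW}, this reads
\begin{equation}\label{phi}
\varphi(\zeta)=\frac{2\zeta}\gamma\prod_{n=1}^\infty\frac{1+(4\zeta^2-2)q^{2n}+q^{4n}}{1+(4\zeta^2-2)q^{2n-1}+q^{4n-2}} .
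\end{equation}
The right-hand side of \eqref{K2} is therefore
\[
\Lambda(\rho):=\sup_{\gamma>1}\gamma\,\varphi(\rho/2).
\]
We first study $\Lambda$, and then we show that $K_2=\Lambda$.

\subsection{Estimates of the product}
If $\rho\geq\sqrt2$, the function $x\mapsto1+(\rho^2-2)x+x^2$ increases on $[0,1]$. So every factor in \eqref{K2} is at most $1$, and letting $q\to0$ we get $\Lambda(\rho)=\rho$. In general, the product equals
\begin{equation}\label{expansion}
1+(2-\rho^2)q+O(q^2),\qquad q\to0,
\end{equation}
whence $\Lambda(\rho)>\rho$ if $\rho<\sqrt2$.

Next, set $b=(\gamma-\gamma^{-1})/2$, so that $\gamma>1+b$. Since $\mathcal E$ lies in the strip $|\Im\zeta|<b$, the function $\tanh(\pi\zeta/4b)$ maps $\mathcal E$ into $\D$. The Schwarz lemma gives
\[
\Lambda(\rho)\geq(1+b)\tanh\frac{\pi\rho}{8b}\geq(1+b)\big(1-2e^{-\pi\rho/4b}\big)\qquad\text{for all }b>0 .
\]
Taking $b$ small shows that $\Lambda(\rho)>1$. For small $\rho$, we put $\ell=\log(1/\rho)$ and $b=\pi\rho/(4\ell+8\log\ell)$. Then $e^{-\pi\rho/4b}=\rho/\ell^2$, and $\Lambda(\rho)\geq1+(\frac\pi4-o(1))\rho/\ell$.

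\subsection{The upper bound}
Let $A$ be a $2\times2$ matrix such that $(A,\Omega)$ admits the mass $\rho\leq2$. Let $f$ be rational, with $|f|<1$ on $\overline\Omega$. In any orthonormal basis, the off-diagonal entry of the kernel satisfies $|\mu_{12}|=|N_{12}|\leq(N_{11}+N_{22})/2$. Hence
\begin{equation}\label{offdiag}
\int_{\partial\Omega}|\mu_{12}|\,ds\leq\rho .
\end{equation}

Suppose first that $A$ has distinct eigenvalues $z_\pm$, and let $J$ be the difference of the two spectral projections. For $g$ holomorphic near $z_\pm$,
\[
g(A)=\frac{g(z_+)+g(z_-)}2\,I+\frac{g(z_+)-g(z_-)}2\,J .
\]
Since $J$ has trace $0$ and $J^2=I$, there is an orthonormal basis in which
\[
J=\begin{pmatrix}0&\gamma\\ \gamma^{-1}&0\end{pmatrix},\qquad\gamma\geq1 .
\]
If $\gamma=1$, then $A$ is normal and $\|f(A)\|\leq1$. So we assume $\gamma>1$. Applying the formula for $g(A)$ to the resolvent, we find that $\mu_{11}=\mu_{22}$ and
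\begin{equation}\label{mu12}
\mu_{12}\,ds=\frac{\gamma\,dw-\gamma^{-1}d\bar w}{2\pi i},\qquad\text{where}\quad dw=\frac12\Big(\frac1{\sigma-z_+}-\frac1{\sigma-z_-}\Big)d\sigma .
\end{equation}

Choose an automorphism $B$ of $\D$ with $B(f(z_\pm))=\pm t$, $0\leq t<1$. The function $g=\psi\circ B\circ f$ is holomorphic near $\overline\Omega$ and takes its values in $\mathcal E$. So we may write $2g=\gamma h+\gamma^{-1}\bar h$ with $|h|\leq1$. From the Cauchy formula,
\begin{equation}\label{dual}
2\psi(t)=\Re\frac1{2\pi i}\int(\gamma h+\gamma^{-1}\bar h)\,dw=\Re\int h\,\frac{\gamma\,dw-\gamma^{-1}d\bar w}{2\pi i}.
\end{equation}
By \eqref{offdiag} and \eqref{mu12}, this is at most $\rho$. Thus $t\leq\varphi(\rho/2)$.

We conclude with a diagonal similarity, as Crouzeix did for the numerical range in \cite{Cr}. We have $f(A)=B^{-1}(tJ)$. If $\gamma t\leq1$, von Neumann's inequality gives $\|f(A)\|\leq1$. If $\gamma t>1$, then
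\[
tJ=XCX^{-1},\qquad X=\begin{pmatrix}\gamma t&0\\0&1\end{pmatrix},\quad C=\begin{pmatrix}0&1\\t^2&0\end{pmatrix},
\]
and von Neumann's inequality for $C$ gives $\|f(A)\|\leq\gamma t\leq\Lambda(\rho)$.

If $A$ has a double eigenvalue $z_0$, we take a basis in which $A$ is upper triangular, and we choose $B$ with $B(f(z_0))=0$. Then $B(f(A))=\left(\begin{smallmatrix}0&a\\0&0\end{smallmatrix}\right)$ with $a=\int(B\circ f)\mu_{12}\,ds$, so $|a|\leq\rho$. The same similarity argument gives $\|f(A)\|\leq\max(1,\rho)\leq\Lambda(\rho)$. We have shown that $K_2(\rho)\leq\Lambda(\rho)$.

\subsection{The extremal domains}\label{extremal}
We now fix $\gamma>1$ and $0<\rho\leq2$, and we set $t=\varphi(\rho/2)\in(0,1)$. We will construct a domain for which the estimate of \eqref{dual} is an equality. Consider
\begin{equation}\label{wprime}
w'(z)=\frac{t(1-t^4)\,\psi'(t)}{(z^2-t^2)(1-t^2z^2)\,\psi'(z)} .
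\end{equation}
This function is even and meromorphic near $\overline\D$. Its only poles there are $\pm t$, with residues $\pm\frac12$. So it has a single-valued odd primitive $w$ near the unit circle. For $z=e^{i\theta}$ we have
\[
\frac{dw}{d\theta}\,\frac{d\psi}{d\theta}=-\frac{t(1-t^4)\,\psi'(t)}{|1-t^2z^2|^2}<0 .
\]
In other words, $dw=-m\,d\bar\psi$ on the circle, for a positive function $m$. Since $\psi$ runs once around an ellipse, the tangent of the closed curve $\theta\mapsto w(e^{i\theta})$ turns monotonically through the angle $-2\pi$. This curve is therefore the boundary, described clockwise, of a convex domain $D$. As $w$ is odd, $D=-D$ and $0\in D$.

On the circle we write $2\psi=\gamma h+\gamma^{-1}\bar h$ with $h=e^{i\tau}$, where $\tau$ increases with $\theta$. Then
\[
\gamma\,dw-\gamma^{-1}d\bar w=m\,(\gamma^{-1}d\psi-\gamma\,d\bar\psi)=\tfrac i2\,m\,(\gamma^2-\gamma^{-2})\,\bar h\,d\tau .
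\]
By the residue theorem, the identity \eqref{dual} holds with the integrals taken over the unit circle. We have just seen that its last integrand is positive. Hence
\begin{equation}\label{perimeter}
\frac1{2\pi}\int_{|z|=1}|\gamma\,dw-\gamma^{-1}d\bar w|=2\psi(t)=\rho .
\end{equation}
The imaginary part of $\gamma\,dw-\gamma^{-1}d\bar w$ is $(\gamma+\gamma^{-1})\,d\Im w$, and the total variation of $\Im w$ on the circle is $4\max|\Im w|$. Thus
\[
\max|\Im w|\leq\frac{\pi\rho}{2(\gamma+\gamma^{-1})}<\frac\pi2,
\]
so that $\zeta\mapsto e^{2\zeta}$ is injective on $\overline D$. We denote the image of $\overline D$ by $Y$. It is a closed Jordan domain with $1$ in its interior.

Since $2w'$ has residues $\pm1$, the function $G=e^{2w}$ extends meromorphically to $\overline\D$. It has a simple zero at $t$, a simple pole at $-t$, and no other zero or pole. It maps the unit circle bijectively onto $\partial Y$, described clockwise. By the argument principle, $G$ takes in $\D$ each value outside $Y$ exactly once, and no value interior to $Y$. So $G$ is a conformal map of $\D$ onto the complement of $Y$ in the Riemann sphere. It follows that
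\[
\sigma=t\,\frac{1+G}{1-G}
\]
maps $\D$ conformally onto a bounded Jordan domain $\Omega$, with $\sigma(\pm t)=\pm t$. The boundary of $\Omega$ is analytic, because $w'\neq0$ on the circle.

We take $A=tJ$, which has eigenvalues $\pm t$. Since $e^{2w}=(\sigma-t)/(\sigma+t)$, the form $dw$ is the one in \eqref{mu12}. Let $\lambda$ be the smaller eigenvalue of $\mu(\sigma,A)$. As $\mu_{11}=\mu_{22}$, we get $N_{11}=N_{22}=|\mu_{12}|$, and \eqref{perimeter} shows that $(A,\Omega)$ admits the mass $\rho$.

Finally, the inverse $f:\Omega\to\D$ of the map $\sigma$ is a uniform limit of polynomials on $\overline\Omega$. It fixes $\pm t$, so $f(A)=A$ and
\[
\|f(A)\|=\gamma t=\gamma\,\varphi(\rho/2).
\]
Therefore $K_2(\rho)\geq\Lambda(\rho)$. Together with \eqref{known} for $\rho>2$, this proves the theorem. \qed

\medskip
\noindent{\em Remark}: It is noted in \cite[Section 3(ii)]{LS} that, already for $2\times2$ matrices, $\Re\langle E_1Tx,x\rangle$ can be negative at an extremal function and vector. That sign is necessary for $\|T\|>\rho$, but it is not sufficient.

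\section{Proof of Theorem \ref{th2}}
Let $T$ have the property $(P_\rho)$. By \eqref{En}, $\kappa:=\sup_{n\geq1}\|T^n\|$ is finite, and it suffices to bound $\kappa$. We may assume that there is a unit vector $x$ with
\begin{equation}\label{attained}
\|Tx\|=\kappa\geq\|T^n\|\qquad\text{for all }n\geq1 .
\end{equation}
Indeed, choose exponents $m_j\geq1$ and unit vectors $x_j$ with $\|T^{m_j}x_j\|\to\kappa$. On ultrapowers of the two Hilbert spaces, the operators induced by $(T^{m_j})_j$, $(U^{m_j})_j$ and $V$ satisfy $(P_\rho)$, and \eqref{attained} holds with $x=(x_j)_j$.

From now on we suppose that $\kappa>\max(1,\rho)$. We set $y=Tx/\kappa$, so that $T^*y=\kappa x$, and we use the notation
\[
\eta=\kappa-1,\qquad\beta=2/\rho,\qquad u=U^*Vy-Vx,\qquad r=\|u\|\leq2,
\]
and, for $n\geq1$,
\[
g_n=\beta\eta\,T^{*n}x,\qquad\varepsilon_n=U^{*n}u-Vg_n,\qquad h_n=V^*U^{*n}u-\tfrac12g_n .
\]
In the following lemma, \eqref{scalar} is the telescoping argument of \cite{LS}, written as an equality. The improvement in part (a) comes from using its vector form \eqref{vector} together with \eqref{symmetry}.

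\begin{lemma}
We have
\begin{gather}
V^*u+\sum_{n\geq1}\kappa^{-n}T^nh_n=\frac{\kappa-\rho}\rho\,x,\label{vector}\\
\eta\sum_{n\geq1}\kappa^{-n}\|\varepsilon_n\|^2+\beta^2\eta^2(\kappa-\rho)=(1-\beta\eta^2)\,r^2,\label{scalar}\\
\|UV\xi-\beta VT\xi\|=\|U^*V\xi-\beta VT^*\xi\|\qquad\text{for all }\xi\in H.\label{symmetry}
\end{gather}
\end{lemma}

\begin{proof}
From \eqref{En} and $T^*y=\kappa x$ we get
\[
\rho V^*u=(\kappa-\rho)x+E_1y,\qquad\rho h_n=E_{n+1}y-E_nx .
\]
Since $TE_nx=\kappa E_ny$,
\[
\rho\,\kappa^{-n}T^nh_n=\kappa^{-n}T^nE_{n+1}y-\kappa^{-(n-1)}T^{n-1}E_ny .
\]
The operators $T^nE_{n+1}$ are uniformly bounded and $\kappa>1$, so these terms sum to $-E_1y$. This gives \eqref{vector}.

We take the real part of the inner product of \eqref{vector} with $x$. We have $\Re\langle u,Vx\rangle=-r^2/2$ and
\[
\beta\eta\,\Re\langle T^nh_n,x\rangle=\Re\langle U^{*n}u,Vg_n\rangle-\tfrac12\|g_n\|^2=\tfrac12\big(r^2-\|\varepsilon_n\|^2\big).
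\]
Multiplying by $2\beta\eta^2$ and using $\sum_{n\geq1}\kappa^{-n}=1/\eta$, we obtain \eqref{scalar}.

Finally, $2V^*U^*V=\beta(T^*+E_1)$. So the squares of the two sides of \eqref{symmetry} are
\[
\|\xi\|^2-\beta^2\Re\langle E_1T\xi,\xi\rangle\qquad\text{and}\qquad\|\xi\|^2-\beta^2\Re\langle TE_1\xi,\xi\rangle,
\]
and these are equal.
\end{proof}

\subsection{Proof of (b)}
As $\kappa>\rho$, the identity \eqref{scalar} shows that
\[
r>0\qquad\text{and}\qquad S:=1-\beta\eta^2>0 .
\]
Using $r\leq2$, we get $\beta^2\eta^2(\kappa-\rho)\leq4S$. This is the same as
\[
(\kappa-1)^2(\kappa+\rho)\leq\rho^2,
\]
that is, $\kappa\leq c(\rho)$. For $1<\rho<2$ we have $2\rho(\rho-1)^2<\rho^2$. Hence $c(\rho)>\max(1,\rho)$ for all $\rho<2$, and the bound also holds when $\kappa\leq\max(1,\rho)$. It follows as well that $(c-1)^2=\rho^2/(c+\rho)<\min(\rho^2,\rho/2)$.

\subsection{Proof of (a)}
By \eqref{known}, it is enough to show that $1.98\leq\rho<\kappa$ is impossible. In that case
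\[
0<S<1-\frac{2\eta^2}{1+\eta}.
\]
The right-hand side decreases with $\eta$, vanishes at $\eta=1$, and is less than $0.03$ at $\eta=0.98$. Thus
\[
0.98<\eta<1,\qquad\kappa<2,\qquad1<\beta<1.011,\qquad S<0.03 .
\]
With $s_n=\|\varepsilon_n\|/r$, we deduce from \eqref{scalar} that
\begin{equation}\label{small}
\sum_{n\geq1}\kappa^{-n}s_n^2\leq\frac S\eta<0.031,\qquad\frac{\kappa-\rho}\rho\leq\frac{S\,r^2}{2(1-S)}<0.04\,r .
\end{equation}
We will estimate in two ways the norm of
\[
z:=V^*u+\alpha v,\qquad\text{where}\quad v=\beta Tg_1,\quad\alpha=\frac1{2\beta\kappa}>0.24 .
\]

For the lower estimate, we apply \eqref{symmetry} to $\xi=g_1$. We have $UVg_1=u-U\varepsilon_1$ and $T^*g_1=g_2$, and
\[
U^*Vg_1-\beta Vg_2=(1-\beta)U^{*2}u-U^*\varepsilon_1+\beta\varepsilon_2 .
\]
By \eqref{small} and the Cauchy--Schwarz inequality,
\[
\frac{\|u-Vv\|}r\leq2s_1+\beta s_2+\beta-1\leq\sqrt{0.031\,(4\kappa+\beta^2\kappa^2)}+0.011<0.63 .
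\]
In particular $v\neq0$, and
\[
2\Re\langle V^*u,v\rangle=r^2+\|v\|^2-\|u-Vv\|^2>0.6\,r^2+\|v\|^2 .
\]
Therefore
\begin{equation}\label{lower}
\|z\|\geq\frac{\Re\langle z,v\rangle}{\|v\|}\geq\frac{0.3\,r^2}{\|v\|}+0.74\,\|v\|\geq2\sqrt{0.222}\;r>0.94\,r .
\end{equation}

For the upper estimate, we insert $h_1=\frac12g_1+V^*\varepsilon_1$ in \eqref{vector}, and $h_n=\frac12V^*(U^{*n}u+\varepsilon_n)$ for $n\geq2$. This gives
\[
z=\frac{\kappa-\rho}\rho\,x-\kappa^{-1}TV^*\varepsilon_1-\frac12\sum_{n\geq2}\kappa^{-n}T^nV^*(U^{*n}u+\varepsilon_n).
\]
Using $\|T^n\|\leq\kappa$, then \eqref{small} and the Cauchy--Schwarz inequality, we find
\begin{align*}
\frac{\|z\|}r&\leq0.04+\frac1{2\eta}+s_1+\frac12\sum_{n\geq2}\kappa^{1-n}s_n\\
&\leq0.04+\frac1{2\eta}+\sqrt{0.031\Big(\kappa+\frac\kappa{4\eta}\Big)}<0.04+0.52+0.28=0.84 .
\end{align*}
This contradicts \eqref{lower}. \qed

\section{Proof of Theorem \ref{th3}}
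We use a bilateral weighted shift; operators of this kind also give the lower bound for the annulus in \cite{Ts}. Let $1<\kappa<1+1/\sqrt2$, and set
\[
\eta=\kappa-1,\qquad\theta=1-\sqrt2\,\eta\in(0,1),\qquad p=\sqrt{\theta/\kappa},
\]
\begin{equation}\label{rhokappa}
\rho=\kappa-\frac{\theta^2}\kappa=\frac{\eta\,(2+2\sqrt2-\eta)}\kappa .
\end{equation}
Then $\rho<\kappa$ and $\rho<5\eta$. As $\kappa$ varies, $\rho$ takes every value in $(0,1+1/\sqrt2)$. So it suffices to find an operator of norm $\kappa$ with the property $(P_\rho)$.

On $\ell^2(\Z)$ we define $Te_j=a_je_{j+1}$, where
\[
a_0=\kappa,\qquad a_{-1}=a_1=p,\qquad a_j=1\ \text{ for }|j|\geq2 .
\]
Then $\|T\|=\kappa$. The operators $E_n=-\theta\,T^{-n}$ are uniformly bounded and commute with $T$. We have $(T^n+E_n^*)e_j=M_{j+n,j}\,e_{j+n}$ for $n\geq1$, where $M$ is the real symmetric matrix given by
\[
M_{jj}=\rho,\qquad M_{ij}=a_j\cdots a_{i-1}-\frac\theta{a_j\cdots a_{i-1}}\quad(i>j).
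\]

We claim that $M$ is positive semi-definite. Its off-diagonal entries equal $1-\theta$ when both indices are $\leq-1$ or both are $\geq2$. Since $\theta=\kappa p^2$, the remaining ones are $M_{10}=\kappa-p^2$ and, for $j\leq-1$ and $i\geq2$,
\[
M_{ij}=\theta-1,\qquad M_{0j}=M_{i1}=-\eta p,\qquad M_{1j}=M_{i0}=\eta p .
\]
We define a real sequence $(l_j)$ by
\[
l_j=\sqrt{1-\theta}\ \ (j\leq-1),\qquad l_1=-l_0=\frac{\eta p}{\sqrt{1-\theta}},\qquad l_j=-\sqrt{1-\theta}\ \ (j\geq2).
\]
The matrix $(M_{ij}-l_il_j)$ is diagonal, apart from the block with indices $0$ and $1$. Outside this block, its diagonal entries are $\rho-1+\theta$, which is positive because $\rho>\kappa-\theta$. In the block, the diagonal entries are $\rho-l_1^2$ and the off-diagonal entries are $\kappa-p^2+l_1^2>0$. These two numbers are equal, by \eqref{rhokappa} and $2l_1^2=(1-\theta)p^2$. This proves the claim.

Consequently there are unit vectors $v_j$ in a Hilbert space $\mathcal G$ with $M_{ij}=\rho\langle v_j,v_i\rangle$. We define an isometry $V:\ell^2(\Z)\to\ell^2(\Z)\otimes\mathcal G$ and a unitary operator $U$ by
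\[
Ve_j=e_j\otimes v_j,\qquad U(e_j\otimes v)=e_{j+1}\otimes v .
\]
Then $\rho V^*U^nVe_j=M_{j+n,j}\,e_{j+n}=(T^n+E_n^*)e_j$. Taking adjoints gives \eqref{En}. \qed

\medskip
\noindent{\em Remark}: We do not claim that this example comes from a pair $(A,\Omega)$. It bounds $L(\rho)$ from below, not $K(\rho)$.

\section{Examples and applications}
\subsection{Convex domains close to a disk}
For $1\leq\rho<\sqrt2$, the bound $K=\rho$ already fails on convex domains that contain $W(A)$ and are arbitrarily close to a disk. To see this, let $\gamma\to\infty$ in Section \ref{extremal}.

By \eqref{phi}, $\varphi(\gamma\zeta/2)\to\zeta$ locally uniformly in $\C$, and $\gamma t\to\rho$. Hence $2\psi(z)/\gamma\to z$ uniformly for $|z|\leq2$. It follows from \eqref{wprime} that $w/t\to-1/z$, and so $\sigma=-t\coth w\to z$, uniformly for $\frac12\leq|z|\leq\frac32$. Thus $\partial\Omega$ tends to the unit circle in $C^2$, and $\Omega$ is convex for large $\gamma$.

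At the same time, $A$ tends to $\left(\begin{smallmatrix}0&\rho\\0&0\end{smallmatrix}\right)$, whose numerical radius is $\rho/2<1$. So $W(A)\subset\Omega$ for large $\gamma$. Nevertheless, by \eqref{expansion},
\[
\|f(A)\|=\rho\,\big(1+(2-\rho^2)\gamma^{-4}+O(\gamma^{-8})\big)>\rho .
\]

\subsection{Mass one}
On a disk, mass $1$ gives von Neumann's inequality. On a general region it does not. Taking $q=0.35$ in \eqref{K2}, and using Theorem \ref{th2}(b), we get
\[
1.19<K_2(1)\leq K(1)\leq\frac{1+\sqrt5}2<1.62 .
\]
The upper bound in \eqref{known} is $1+1/\sqrt2>1.70$.

\subsection{Convex domains containing $\overline{W(A)}$}
Let $\Omega$ be a bounded convex domain containing $\overline{W(A)}$. Let $\lambda(s)$ be the minimum of the spectrum of $\mu(\sigma(s),A)$, and set $\delta=\int_{\partial\Omega}\lambda\,ds>0$. By lowering $\lambda$, we see that the pair admits every positive mass $\rho\geq2-\delta$. Theorem \ref{th2}(a) then gives
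\[
\|f(A)\|\leq\big(2-\min(\delta,0.02)\big)\sup_{z\in\Omega}|f(z)| .
\]
For $\delta\leq0.02$ this is the best bound in terms of $\delta$. It replaces the value $2-\delta/4+O(\delta^2)$ given by \cite{CG26}. Likewise, for scalar functions and $1.98\leq\rho<2$, the term $\sqrt{2+2V(\Omega)^2}$ can be removed from the bound of \cite[Theorem D]{PT}.

\medskip
\noindent{\em Remark}: The least $\rho_*$ such that $K(\rho)=\rho$ for all $\rho>\rho_*$ lies in $[\sqrt2,1.98]$. We do not know whether $\rho_*=\sqrt2$, or whether $K=K_2$. By Theorem \ref{th3}, a proof of either statement would have to use more about the double layer kernel than the property $(P_\rho)$.

\end{document}
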